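# Portmanteau tests for multivariate asymmetric power GARCH models without a fourth moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the portmanteau statistic built from the squared residual norms of a multivariate asymmetric power GARCH model, fitted by Gaussian quasi-maximum likelihood with known or unknown powers. Its chi-square limit is known when the innovations have a finite fourth moment. Assuming only a moment of order $2+\epsilon$, we give a necessary and sufficient condition for this limit, which is strictly weaker than a fourth moment. We also obtain Gaussian and stable limits for the residual autocovariances beyond that condition. Finally, we show that permuting the residuals calibrates the same statistic with asymptotically exact level, without any regularity condition on the tails.

## 1. Introduction

Multivariate GARCH models describe the joint volatility of several financial returns. The constant conditional correlation (CCC) model of Bollerslev (1990) is among the most tractable, and Francq and Zakoïan (2012) studied a version with leverage effects. Boubacar Maïnassara, Kadmiri and Saussereau (2022a) allowed each component its own power. With powers of vectors taken componentwise and $x^\pm=\max(\pm x,0)$, their CCC-APGARCH$(p,q)$ model is

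$$
\begin{cases}
\varepsilon_t=D_t\xi_t,\qquad \xi_t=R_0^{1/2}\eta_t,\qquad D_t=\operatorname{diag}(\sigma_{1,t},\dots,\sigma_{d,t}),\\[1mm]
u_t:=\sigma_t^{\delta_0}=\omega_0+\displaystyle\sum_{i=1}^q\big\{A_{0i}^+(\varepsilon_{t-i}^+)^{\delta_0}+A_{0i}^-(\varepsilon_{t-i}^-)^{\delta_0}\big\}+\sum_{j=1}^pB_{0j}u_{t-j}.
\end{cases}\tag{1.1}
$$

Here $q\ge1$, the vectors $\omega_0,\delta_0$ are positive, the matrices $A_{0i}^\pm,B_{0j}$ are nonnegative, and $R_0$ is a correlation matrix. The $\eta_t$ are iid and centred, with identity covariance matrix.

Following Li and Mak (1994) and Ling and Li (1997), a fitted volatility model is usually checked through the autocovariances of its squared residuals. Carbon and Francq (2011) treated the univariate asymmetric power model, and Boubacar Maïnassara et al. (2022b) allowed its power to be estimated. The work closest to ours is Boubacar Maïnassara, Kadmiri and Saussereau (2024), referred to as BKS. For model (1.1), they obtain asymptotic normality of these autocovariances and a chi-square limit for the portmanteau statistic. They assume $\mathbb E\|\eta_t\|^4<\infty$ and a lower bound on the number of values taken by $\eta_t$. Related diagnostics have been developed with sample splitting (Davis and Fernandes, 2025) and for tensor-valued series (Gong and Jiang, 2026).

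Without a fourth moment, the Gaussian quasi-maximum likelihood estimator (QMLE) converges more slowly than $\sqrt n$ and may have a stable limit (Hall and Yao, 2003; Mikosch and Straumann, 2006). The heavy-tailed GARCH diagnostics that we know of therefore change the procedure. Chen and Zhu (2015) use signs after least absolute deviation estimation, and Zheng, Li and Li (2018) use bounded transforms of the residuals.

We keep the estimator and the statistic of BKS, and lower the moment requirement from $4$ to $2+\epsilon$. There are three results.

1. We find the limit law of the residual autocovariances in regimes that include every Student distribution with finite variance.
2. We characterize the innovation laws for which the chi-square limit holds.
3. We give a permutation calibration whose asymptotic level is exact, whether or not the statistic has a limit law.

Permutation resampling under infinite variance goes back to LePage and Podgórski (1996), and Cavaliere, Georgiev and Taylor (2016) applied it to linear processes. Two further difficulties arise here. The residuals pass through a nonlinear recursion, and the QMLE may converge at an arbitrarily slow polynomial rate.

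Section 2 states the assumptions and the facts needed about the QMLE. Section 3 contains the results, and Section 4 applies them to some innovation laws. The proofs are in Section 5.

## 2. Quasi-maximum likelihood estimation

The parameter $\theta$ collects $\omega$, the $A_i^\pm$, the $B_j$ and the subdiagonal entries of $R$. It also contains $\delta$ when the power is unknown, so that both cases are treated together. The parameter space $\Theta$ respects the sign constraints above.

Let $u_t(\theta)$, $D_t(\theta)$ and $H_t(\theta)=D_t(\theta)RD_t(\theta)$ be obtained by running (1.1) with parameter $\theta$ on the infinite past. A tilde denotes the versions computed from $\varepsilon_1,\dots,\varepsilon_n$ with fixed initial values. The QMLE $\hat\theta_n$ is a fixed measurable minimizer over $\Theta$ of

$$
\tilde{\mathcal L}_n(\theta)=\frac1n\sum_{t=1}^n\tilde l_t(\theta),\qquad \tilde l_t=\varepsilon_t'\tilde H_t^{-1}\varepsilon_t+\log\det\tilde H_t .
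$$

Stacking the last $q$ values of $(\varepsilon_t^\pm)^{\delta_0}$ and the last $p$ values of $u_t$ gives a recursion $Z_t=b_t+C_{0t}Z_{t-1}$, where $(b_t,C_{0t})$ depends only on $\eta_t$. We use the following assumptions, numbered as in BKS.

**A1.** $\Theta$ is compact and contains $\theta_0$.

**A2.** The top Lyapunov exponent of $(C_{0t})$ is negative. For every $\theta\in\Theta$, $\det(I_d-\sum_jB_jz^j)\ne0$ when $|z|\le1$.

**A3.** No component of $\xi_t$ is concentrated on two points, and $0<\mathbb P(\xi_{i,t}>0)<1$ for each $i$.

**A4.** The lag polynomials satisfy the left-coprimeness and rank condition A4 of BKS.

**A5.** $R$ is positive definite for every $\theta\in\Theta$.

**A6.** $\theta_0$ is interior to $\Theta$.

**A8** (only when the power is unknown). $\eta_t$ has a positive density near zero.

Assumption **A7** of BKS is $\mathbb E\|\eta_t\|^4<\infty$. We do not impose it.

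We use three facts from Corollary 2 and the consistency proofs of Boubacar Maïnassara et al. (2022a), none of which requires A7. Assumptions A3 and A4 enter only through them.

* **(P1)** The stationary ergodic solution of (1.1) satisfies $\mathbb E(\|\varepsilon_t\|+\|u_t\|)^c<\infty$ for some $c>0$.
* **(P2)** If $H_t(\theta)=H_t(\theta_0)$ a.s., then $\theta=\theta_0$.
* **(P3)** Almost surely, $\tilde{\mathcal L}_n(\theta_0)\to\mathbb E\,l_t(\theta_0)\in\mathbb R$ and, for each $\epsilon>0$, $\liminf_n\inf_{\|\theta-\theta_0\|\ge\epsilon}\tilde{\mathcal L}_n(\theta)>\mathbb E\,l_t(\theta_0)$.

## 3. Diagnostic checking with portmanteau tests

The null hypothesis is that the sample comes from the stationary solution of (1.1). Fix $m\ge1$ and put

$$
S_t=\|\eta_t\|^2-d,\qquad \mathbb S_{t-1}=(S_{t-1},\dots,S_{t-m})',\qquad \tilde S_t(\theta)=\varepsilon_t'\tilde H_t^{-1}\varepsilon_t-d,
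$$

with $\tilde S_t=0$ for $t\le0$. Define the following functions of $\theta$, where sums run over $1\le t\le n$:

$$
\begin{aligned}
\tilde{\mathbf r}&=\frac1n\sum\tilde S_t\tilde{\mathbb S}_{t-1},&
\tilde\kappa&=\frac1n\sum\tilde S_t^2,\\
\tilde I&=\frac1n\sum\partial_\theta\tilde l_t\,(\partial_\theta\tilde l_t)',&
\tilde F&=\frac1n\sum\partial_\theta\tilde l_t\,\tilde S_t\tilde{\mathbb S}_{t-1}',\\
\tilde J_{ab}&=\frac1n\sum\operatorname{tr}(\tilde H_t^{-1}\partial_a\tilde H_t\,\tilde H_t^{-1}\partial_b\tilde H_t),&
\tilde C&=-\frac1n\sum\tilde{\mathbb S}_{t-1}(\partial_\theta\log\det\tilde H_t)'.
\end{aligned}\tag{3.1}
$$

Set

$$
\tilde{\mathcal D}=\tilde\kappa^2I_m+\tilde C\tilde J^{-1}\tilde I\tilde J^{-1}\tilde C'-\tilde C\tilde J^{-1}\tilde F-\tilde F'\tilde J^{-1}\tilde C'.\tag{3.2}
$$

A hat denotes evaluation at $\hat\theta_n$. The statistic of BKS is

$$
Q_m=n\,\hat{\mathbf r}'\hat{\mathcal D}^{-1}\hat{\mathbf r}.
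$$

We set $Q_m=0$ if $\hat J$ or $\hat{\mathcal D}$ is not positive definite. Let $J$ and $C$ be the limits of $\tilde J(\theta_0)$ and $\tilde C(\theta_0)$. When A7 holds, the covariance matrix of BKS is

$$
\mathcal D=\mathbb E\,V_tV_t',\qquad V_t=S_t\mathbb S_{t-1}-CJ^{-1}\partial_\theta l_t(\theta_0).
$$

In place of A7 and of the support conditions A9 and A9′ of BKS, we assume:

**B1.** $\mathbb E\|\eta_t\|^{2+\epsilon}<\infty$ for some $\epsilon>0$.

**B2.** The support of $\eta_t$ is unbounded or has nonempty interior.

*From now on, the null hypothesis, A1–A6, B1 and B2 are in force, together with A8 when the power is unknown.*

**Remark 3.1.** Assumption B2 is automatic if A7 fails or A8 holds. It is used only to prove that $\mathcal D$ is nonsingular under A7, and may be replaced by that property. Counting the values of $\eta_t$, as in A9, does not guarantee nonsingularity. For example, if $\eta_t$ is uniform on the sphere of radius $\sqrt d$, with $d\ge2$, then A3, A7 and A9 hold, but $S_t=0$ and $\mathcal D=0$.

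### 3.1. Limit laws and the chi-square test

Write $L(x)=\mathbb E[S_t^2\mathbf 1_{|S_t|\le x}]$. Thus A7 says that $L$ is bounded.

**Theorem 3.1.**

*(a) If A7 holds, then $\mathcal D$ is nonsingular and $\sqrt n\,\hat{\mathbf r}\xrightarrow{d}\mathcal N(0,\mathcal D)$.*

*(b) Suppose that $L$ is unbounded and that, for some $\beta\ge0$, $L(x^a)/L(x)\to a^\beta$ as $x\to\infty$ for every $a>0$. Then*

$$
\frac{\sqrt n}{L(\sqrt n)}\,\hat{\mathbf r}\xrightarrow{d}\mathcal N(0,c_\beta I_m),\qquad c_\beta=\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)}.
$$

*(c) Suppose that $\mathbb P(S_t>x)\sim c_0x^{-\tau}$, with $c_0>0$ and $1<\tau<2$. Then $n(c_0^2n\log n)^{-1/\tau}\hat{\mathbf r}$ converges in law to a vector of $m$ independent stable variables, each with characteristic function*

$$
y\mapsto\exp\int_0^\infty(e^{iyx}-1-iyx)\,\tau x^{-\tau-1}dx .
$$

Part (a) is the limit found by BKS. Part (c) extends to GARCH residuals a limit obtained for iid sequences by Davis and Resnick (1986). The next theorem gives the exact range of the chi-square approximation.

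**Theorem 3.2.** *We have $Q_m\xrightarrow{d}\chi_m^2$ if and only if*

$$
\lim_{x\to\infty}\frac{L(x^2)}{L(x)}=1.\tag{3.3}
$$

*Moreover, $Q_m\xrightarrow{d}c_\beta\chi^2_m$ in case (b) of Theorem 3.1, and $Q_m\to0$ in probability in case (c).*

The two theorems are proved in Sections 5.2 and 5.3.

**Remark 3.2.** Condition (3.3) does not depend on $m$, on $\theta_0$, or on whether the power is estimated. It implies B1. It lies strictly between A7 and the condition that $S_t$ belong to the domain of attraction of the normal law; see Section 4.

### 3.2. Portmanteau test calibrated by permutation

Let $\ell=\lceil\log^2n\rceil$ and $\hat\xi_t=\tilde D_t(\hat\theta_n)^{-1}\varepsilon_t$. Fix an integer $B\ge1$. For $b=1,\dots,B$, independently:

1. Draw a uniform permutation $\pi_b$ of $\{\ell+1,\dots,n\}$, and let it fix all other integers.
2. Generate recursively $\varepsilon_t^*=\tilde D_t^*(\hat\theta_n)\hat\xi_{\pi_b(t)}$, $1\le t\le n$. Here $\tilde D_t^*$ is computed from $\varepsilon_1^*,\dots,\varepsilon_{t-1}^*$ with the same initial values as before. In particular, $\varepsilon_t^*=\varepsilon_t$ for $t\le\ell$.
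3. Refit the model to this sample and compute its portmanteau statistic $Q^{(b)}$.

Put $Q^{(0)}=Q_m$. With $U_0,\dots,U_B$ iid uniform on $[0,1]$ and independent of everything else, define

$$
T_b=\sqrt{Q^{(b)}}+\frac{U_b}{\sqrt{\hat\kappa}\,\log n},\qquad \hat p=\frac{\#\{0\le b\le B:T_b\ge T_0\}}{B+1},
$$

where $\hat\kappa$ comes from the original sample. The vanishing random term separates near ties, in the spirit of the randomized Monte Carlo tests of Dufour (2006).

**Theorem 3.3.**

*(a) With no further assumption on the innovation law, for every $\alpha\in(0,1)$,*

$$
\mathbb P(\hat p\le\alpha)\longrightarrow\frac{\lfloor\alpha(B+1)\rfloor}{B+1}.
$$

*(b) In each of the three cases of Theorem 3.1, the same limit holds with all $U_b$ replaced by zero.*

*(c) Under (3.3), $(Q^{(0)},\dots,Q^{(B)})$ converges in law to a vector of independent $\chi_m^2$ variables.*

The proof is given in Section 5.4. When $\alpha(B+1)$ is an integer, rejecting for $\hat p\le\alpha$ therefore has asymptotic level exactly $\alpha$. No tail index or convergence rate has to be estimated.

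**Remark 3.3.** Let $F_n$ be the conditional distribution function of $Q^{(1)}$ given the sample. Under (3.3), part (c) with $B=2$ gives the limits of $\mathbb EF_n(x)$ and $\mathbb EF_n(x)^2$, and shows that $F_n$ converges in probability to the $\chi^2_m$ distribution function. The test that uses the quantile of $F_n$ thus agrees with the chi-square test with probability tending to one. The same is then true under any contiguous alternative, so that test loses no local power.

## 4. Illustration

Let $\eta_t$ follow a standardized multivariate Student law with $\nu>2$ degrees of freedom, so that $\mathbb P(S_t>x)\sim c_0x^{-\nu/2}$. For $\nu=4$ we have $L(x)\sim2c_0\log x$, hence $\beta=1$ and $c_\beta=1/2$. The theorems give the following limiting sizes at nominal level 5%, with $B+1$ a multiple of 20.

| | Limit of $Q_m$ | Chi-square test, $m=1$ | Chi-square test, $m=2$ | Permutation test |
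|---|---|---|---|---|
| $\nu>4$ | $\chi_m^2$ | 5% | 5% | 5% |
| $\nu=4$ | $\frac12\chi_m^2$ | 0.56% | 0.25% | 5% |
| $2<\nu<4$ | $0$ | 0 | 0 | 5% |

If $\mathbb P(\|\eta_t\|>x)\sim c_0x^{-4}/\log x$, then $L(x)$ is asymptotic to a multiple of $\log\log x$. The fourth moment is infinite, yet (3.3) holds and the chi-square test is valid.

If $\mathbb P(\|\eta_t\|>x)\sim c_0x^{-3}(2+\sin\log x)$, the tail is not regularly varying. Theorem 3.3(a) still applies.

## 5. Appendix: proofs of the main results

### 5.1. Preliminaries

The letters $K$ and $c$ denote large and small positive constants that may change from line to line. We write $Z_n\prec Z_n'$ if $\|Z_n\|=O_{\mathbb P}(Z_n'\log^Kn)$ for some $K$. Put

$$
\mathcal T=\{\ell+1,\dots,n\},\quad N=n-\ell,\quad X_t=1+\|\eta_t\|^2,\quad v^2=\sum_{t\in\mathcal T}X_t^2,\quad k_n=\frac{v^2}n,\quad\Delta=\frac vn .
$$

By B1, $\mathbb EX_t^r<\infty$ for some $r\in(1,2]$. Hence

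$$
\sqrt N\le v\le\Big(\sum_{\mathcal T}X_t^r\Big)^{1/r}=O_{\mathbb P}(n^{1-c}).\tag{5.1}
$$

Let $\zeta_t=\tilde D_t^{-1}\varepsilon_t$, $E_{a,t}=\operatorname{diag}(\partial_a\log\tilde\sigma_{i,t})$ and $\tilde\Omega_{a,t}=R^{-1}(E_{a,t}R+RE_{a,t}+\partial_aR)R^{-1}$. Then

$$
\tilde S_t=\zeta_t'R^{-1}\zeta_t-d,\qquad\partial_a\tilde l_t=\operatorname{tr}\{\tilde\Omega_{a,t}(R-\zeta_t\zeta_t')\}.\tag{5.2}
$$

Also $\partial_a\log\det\tilde H_t=\operatorname{tr}(\tilde\Omega_{a,t}R)$, and the summands of $\tilde J$ are $\operatorname{tr}(\tilde\Omega_{a,t}R\tilde\Omega_{b,t}R)$. We write $\Omega_{a,t}$ for the stationary version at $\theta_0$.

We shall perturb the data as well as the parameter. Given an array $w=(w_{i,t})$ with entries in $[-1,1]$, evaluating a sample quantity at $\phi=(\theta,s)$ means computing it at $\theta$ from the sample $(\varepsilon_{i,t}e^{sw_{i,t}})$.

Choose $\bar\delta$ larger than all powers allowed in $\Theta$. Choose $\varrho<1$ so that the coefficients of $(I_d-\sum B_jz^j)^{-1}$ are $O(\varrho^{2k})$, uniformly on $\Theta$. Define

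$$
Y_t=e+\sum_{k\ge1}\varrho^k\|\varepsilon_{t-k}\|^{\bar\delta}.
$$

By (P1), $Y_t$ has a moment of some positive order, so $\max_{1\le t\le n}\log Y_t=O_{\mathbb P}(\log n)$. The first lemma is a pathwise version of derivative bounds that go back to Berkes, Horváth and Kokoszka (2003).

**Lemma 5.1.** *For every $\iota>0$ there is a ball $\mathcal V$ centred at $(\theta_0,0)$ on which, uniformly in $w$,*

$$
\|\partial_\phi^j\log\tilde u_{i,t}\|+\|\partial_\phi^j\log\tilde\sigma_{i,t}\|\le K\log^jY_t\qquad(1\le j\le3),\tag{5.3}
$$

$$
\|\partial_\theta^j(\tilde u_t-u_t)\|\le K\varrho^tY_1\qquad(s=0,\ 0\le j\le3),\tag{5.4}
$$

$$
\|\partial_\phi^j\tilde\Omega_{a,t}\|\le K\log^3Y_t,\qquad\|\partial_\phi^j\tilde S_t\|+\|\partial_\phi^j\partial_\theta\tilde l_t\|\le KY_1^KY_t^\iota X_t\qquad(0\le j\le2).\tag{5.5}
$$

*Bound (5.3) also holds for the stationary versions.*

*Proof.* Iterating the recursion writes $\tilde u_{i,t}$ as a sum of nonnegative terms. A term of total lag $k$ is a product of at most $k+1$ entries of $\omega,A^\pm_\cdot,B_\cdot$ and a factor $y^{\delta_{i'}}$. Here $y$ is $1$, an initial value, or the positive or negative part of a component of the observation at time $t-k$. The coefficients of lag $k$ sum to $O(\varrho^{2k})$, so the terms of lag $k$ sum to at most $K\varrho^kY_t$.

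By A6, all parameter entries in these products are bounded away from zero on a small ball. A $j$th derivative of a term is therefore at most $K(1+k+|\log y|)^j$ times that term. Terms with $y\le1$ contribute at most $K\le K\tilde u_{i,t}$ in total. For $y>1$ we have $\log y\le K(k+\log Y_t)$. Splitting the sum at $k=K\log Y_t$ gives $\|\partial^j\tilde u_{i,t}\|\le K\tilde u_{i,t}\log^jY_t$. Since $|\log\tilde u_{i,t}|\le K\log Y_t$, (5.3) follows. The same argument applies to $u_t$.

Only terms of lag at least $t$ occur in $\tilde u_t-u_t$, which gives (5.4). By (5.3) and (5.4),

$$
\|\zeta_t(\phi)\|\le KY_1^K\,Y_t^{K\|\phi-(\theta_0,0)\|}\|\eta_t\|.
$$

Differentiating (5.2) and shrinking the ball proves (5.5). ∎

Let $G=\sum_{t\le n}\partial_\theta\tilde l_t$. The envelopes above have moments of some positive order, which has two consequences that we use freely.

* The first $\ell+m$ terms of $G$, or of any sum in (3.1), have a total $\prec1$, uniformly in $\phi\in\mathcal V$ and $w$.
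* At $(\theta_0,0)$, replacing the summands by their stationary versions changes these sums, and their first derivatives in $\theta$, by $O_{\mathbb P}(1)$.

**Lemma 5.2.** *The matrix $J$ is nonsingular.*

*Proof.* Suppose that $\mu'J\mu=0$, and let a dot denote the derivative at $\theta_0$ in direction $\mu$. Then $\dot H_t=0$ a.s. Thus $\dot R=0$ and $\dot u_{i,t}=(\dot\delta_i/\delta_{0,i})u_{i,t}\log u_{i,t}$.

If the power is unknown, condition on the innovations up to time $t-2$. By A8 and continuity, this identity holds for all small positive $y=\varepsilon_{t-1}^{\delta_0}$. Its right side is smooth at $y=0$. Its left side is an affine function of $y$ plus $\sum_jA_{01}^+(i,j)(\dot\delta_j/\delta_{0,j})y_j\log y_j$. The entries of $A_{01}^+$ are positive by A6, so $\dot\delta=0$.

In both cases, therefore, $\dot u_t=0$. Differentiating (1.1) now shows that $u_t$ also solves the recursion with parameter $\theta_0+x\mu$. Hence $H_t(\theta_0+x\mu)=H_t(\theta_0)$ for small $x$, and (P2) gives $\mu=0$. ∎

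Let $\pi$ be a uniform permutation of $\mathcal T$, independent of the innovations and fixing all other integers. Let $\mathcal G_t$ be generated by all the innovations and by $\pi(s)$, $s\le t$. For a matrix $g$ indexed by $\mathcal T$ and $1\le h\le m$, put

$$
\mathcal A_h(g)=\sum_{t=\ell+h+1}^ng_{\pi(t),\pi(t-h)}.
$$

**Lemma 5.3.** *Let $x,y\in\mathbb R^{\mathcal T}$ and $g$ be $\mathcal G_\ell$-measurable, and let $a_t$ be $\mathcal G_{t-1}$-measurable.*

*(a) If $x_i\ge0$, $\sum x_i\le1$ and $r>1$, then $\mathbb E\sum_{\mathcal T}|a_t|x_{\pi(t)}\le\frac r{r-1}\max_t\|a_t\|_{L^r}$.*

*(b) If $\sum x_i=0$ and $\sum x_i^2\le1$, then $\mathbb E|\sum_{\mathcal T}a_tx_{\pi(t)}|\le4\max_t\|a_t\|_{L^4}$.*

*(c) If the rows and columns of $g$ sum to zero, then*

$$
N\,\mathbb E[\mathcal A_h(g)^2\mid\mathcal G_\ell]\le(1+K/N)\|g\|_F^2+K(\operatorname{tr}g)^2/N.
$$

*(d) If $\sum x_i=\sum y_i=0$ and $|x_i|,|y_i|\le X_i$, then $\mathcal A_h(xy')=O_{\mathbb P}(n^{1-c})$.*

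*Proof.* Let $j=n-t+1$. Then $q_t=\mathbb E[x_{\pi(t)}\mid\mathcal G_{t-1}]$ is the average of the $j$ values not yet drawn.

(a) We have $q_t\le1/j$ and $\mathbb Eq_t\le1/N$. Hence $\|q_t\|_{L^{r/(r-1)}}\le N^{1/r-1}j^{-1/r}$. Apply Hölder's inequality and sum over $j$.

(b) The variance formula for sampling without replacement gives $\mathbb Eq_t^2\le1/(Nj)$. Thus $\mathbb E\sum|a_tq_t|\le2\max_t\|a_t\|_{L^2}$. By (a) with $r=2$, the martingale $\sum a_t(x_{\pi(t)}-q_t)$ has second moment at most $2\max_t\|a_t\|_{L^4}^2$.

(c) Expand the square. The squared terms contribute at most $\|g\|_F^2/N$. The zero row and column sums give

$$
\sum_{i,j,k\text{ distinct}}g_{ij}g_{jk}=\sum_jg_{jj}^2-\sum_{i\ne j}g_{ij}g_{ji}=O(\|g\|_F^2),
$$

and likewise for the other patterns with one shared index. Since $\sum_{i\ne j}g_{ij}=-\operatorname{tr}g$, the sum of $g_{ij}g_{kl}$ over four distinct indices is $(\operatorname{tr}g)^2+O(\|g\|_F^2)$. In the expectation, the three-index and four-index sums both have weight $O(N^{-2})$.

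(d) Write $x=x^{(1)}+x^{(2)}$, the centred versions of $(x_i\mathbf 1_{X_i\le n^{1/8}})$ and $(x_i\mathbf 1_{X_i>n^{1/8}})$. Split $y$ in the same way. By (c), $\mathcal A_h(x^{(1)}y^{(1)\prime})=O_{\mathbb P}(n^{3/4})$. All four vectors have $\ell^1$ norm $O_{\mathbb P}(n)$, and B1 improves this to $O_{\mathbb P}(n^{1-c})$ for $x^{(2)}$ and $y^{(2)}$. For the other three terms, use the bound $\mathbb E[|\mathcal A_h(xy')|\mid\mathcal G_\ell]\le\|x\|_1\|y\|_1/N$, which holds for any two vectors. ∎

The sequence $(\eta_{\pi(t)})_{t\in\mathbb Z}$ has the same law as $(\eta_t)$, and symmetric functions of $(\eta_t)_{t\in\mathcal T}$ are unchanged by $\pi$. Bounds in probability obtained from Lemma 5.3 therefore also apply to the original ordering.

To obtain exactly centred sums, we absorb the empirical second moments into the parameter. For a positive definite $\Sigma$, let $\Lambda=\operatorname{diag}(\Sigma_{ii}^{1/2})$ and $\Lambda^\delta=\operatorname{diag}(\Sigma_{ii}^{\delta_i/2})$. Let $\Psi(\theta,\Sigma)$ have the same powers as $\theta$, and the coefficients

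$$
\Lambda^\delta\omega,\qquad\Lambda^\delta A_i^\pm,\qquad\Lambda^\delta B_j\Lambda^{-\delta},\qquad\Lambda^{-1}\Sigma\Lambda^{-1}.
$$

The map $\Psi$ is smooth, $\Psi(\theta,R(\theta))=\theta$, and

$$
D_t(\Psi(\theta,\Sigma))=\Lambda D_t(\theta),\qquad H_t(\Psi(\theta,\Sigma))=D_t(\theta)\Sigma D_t(\theta).\tag{5.6}
$$

Let $\Sigma_n=N^{-1}\sum_{\mathcal T}\xi_t\xi_t'$, with associated matrix $\Lambda_n$, and put

$$
\theta_n=\Psi(\theta_0,\Sigma_n),\qquad R_n=R(\theta_n),\qquad z_t=\Lambda_n^{-1}\xi_t,\qquad\bar S_t=z_t'R_n^{-1}z_t-d.
$$

Then $\theta_n\to\theta_0$ in probability, $\theta_n$ is symmetric in $(\eta_t)_{t\in\mathcal T}$, and

$$
\sum_{\mathcal T}(z_tz_t'-R_n)=0,\qquad\sum_{\mathcal T}\bar S_t=0.\tag{5.7}
$$

By (5.4) and (5.6), for $t>\ell/2$ the vector $\zeta_t(\theta_n,0)$ equals $z_t$ up to a componentwise relative error $O(\varrho^tY_1)$. This error is smaller than every power of $1/n$.

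**Lemma 5.4.**

*(a) $G(\theta_n)=O_{\mathbb P}(v)$, $\hat\theta_n-\theta_n=O_{\mathbb P}(\Delta)$, and*

$$
n\hat r_h=\sum_{t=\ell+h+1}^n\bar S_t\bar S_{t-h}+O_{\mathbb P}(v)=O_{\mathbb P}(n^{1-c}).\tag{5.8}
$$

*(b) Under A7, $\hat\kappa\to\mathbb ES_t^2$ and $\hat{\mathcal D}\to\mathcal D$ in probability. Otherwise $k_n\to\infty$, $\hat\kappa/k_n\to1$ and $\hat{\mathcal D}/k_n^2\to I_m$ in probability.*

*(c) $\partial_\phi\tilde{\mathcal D}=O_{\mathbb P}(k_n^2)$, uniformly in $w$ and on any balls shrinking to $(\theta_0,0)$.*

*Proof.* (a) Take $\iota$ small. By (5.5), B1, Hölder's inequality and the independence of $X_t$ from the past,

$$
\sup_{\phi\in\mathcal V,\,w}\big(\|n^{-1}\partial_\phi^jG\|+\|\partial_\phi^j\tilde{\mathbf r}\|\big)=O_{\mathbb P}(1),\qquad j=1,2.\tag{5.9}
$$

At $(\theta_0,0)$, the ergodic theorem and $\mathbb E\xi_t\xi_t'=R_0$ give $n^{-1}\partial_\theta G\to J$ and $\partial_\theta\tilde{\mathbf r}\to C$.

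Up to a term $\prec1$,

$$
G_a(\theta_n)=\sum_{\mathcal T}\operatorname{tr}\{\tilde\Omega_{a,t}(\theta_n)(R_n-z_tz_t')\}.
$$

Each entry of $(R_n-z_tz_t')_{t\in\mathcal T}$ is a centred vector of norm $O_{\mathbb P}(v)$. On the symmetric event $(\theta_n,0)\in\mathcal V$, the coefficients are bounded by $K\log^3Y_t\in L^4$. Lemma 5.3(b) gives $G(\theta_n)=O_{\mathbb P}(v)$.

By (P3) and A6, $\hat\theta_n$ is consistent and $G(\hat\theta_n)=0$ with probability tending to one. Let $\bar J$ and $\bar C$ be the averages of $n^{-1}\partial_\theta G$ and $\partial_\theta\tilde{\mathbf r}$ along the segment from $\theta_n$ to $\hat\theta_n$. By (5.9) they converge to $J$ and $C$, and

$$
n(\hat\theta_n-\theta_n)=-\bar J^{-1}G(\theta_n),\qquad n\hat{\mathbf r}=n\tilde{\mathbf r}(\theta_n)-\bar C\bar J^{-1}G(\theta_n).\tag{5.10}
$$

Lemma 5.2, Lemma 5.3(d) and (5.1) complete the proof of (a).

(b) and (c). The summands of $\tilde\kappa,\tilde I,\tilde F$ and their first derivatives are bounded by $KY_1^Ka_tX_t^2$, where

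$$
a_t=Y_t^{2\iota}\sum_{h=1}^mY_{t-h}^\iota X_{t-h}.
$$

This variable depends only on the past, and it belongs to some $L^r$ with $r>1$ when $\iota$ is small. Lemma 5.3(a), with $x_i=X_i^2/v^2$, shows that $\tilde\kappa,\tilde I,\tilde F$ and their first derivatives are uniformly $O_{\mathbb P}(k_n)$.

By (5.5), $\tilde J$, $\tilde C$ and their first derivatives are uniformly $O_{\mathbb P}(1)$. On shrinking balls, $\tilde J$ converges uniformly to $J$. Formula (3.2) now gives (c), together with

$$
\hat{\mathcal D}=\hat\kappa^2I_m+O_{\mathbb P}(k_n),\qquad\hat\kappa=\frac1n\sum_{t\le n}S_t^2+o_{\mathbb P}(k_n).
$$

If A7 fails, then $k_n\to\infty$ and $n^{-1}\sum S_t^2=k_n+O_{\mathbb P}(1)$, which proves (b). Under A7, $k_n\to\mathbb EX_t^2$, and (b) follows from (c) and the ergodic theorem at $\theta_0$. ∎

We shall also use three classical results.

* **(F1)** Suppose that the truncated second moment $L_Z$ of a variable $Z$ is slowly varying. Then $x^2\mathbb P(|Z|>x)+x\,\mathbb E|Z|\mathbf 1_{|Z|>x}=o(L_Z(x))$. For iid copies, $a_n^{-2}\sum_{t\le n}Z_t^2\to1$ in probability whenever $a_n\to\infty$ and $a_n^2\sim nL_Z(a_n)$ (Feller, 1971). Conversely, if $\max_{t\le n}Z_t^2/\sum_{t\le n}Z_t^2\to0$ in probability, then $L_Z$ is slowly varying (O'Brien, 1980).
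* **(F2)** Consider a centred triangular array with a dependency graph of bounded degree. If the sum of the second moments is bounded, Lindeberg's condition holds, and the variance of the row sum converges, then the row sum is asymptotically normal with that variance. This follows by truncation from the Stein bound in Ross (2011, Section 3.2).
* **(F3)** Consider indicators $\mathbf 1_{E_i}$ with a dependency graph. Their joint law differs in total variation from that of independent Poisson variables with the same means by at most a constant times $\sum_i\mathbb P(E_i)^2+\sum_{i\sim j}\{\mathbb P(E_i)\mathbb P(E_j)+\mathbb P(E_i\cap E_j)\}$ (Arratia, Goldstein and Gordon, 1989).

### 5.2. Proof of Theorem 3.1

We prove slightly more, for use in Section 5.4. Let $\pi_0$ be the identity. Let $\hat{\mathbf r}^{\circ b}$ be computed from the stationary solution driven by $(\eta_{\pi_b(t)})$. We show that the normalized vectors $\hat{\mathbf r}^{\circ0},\dots,\hat{\mathbf r}^{\circ B}$ converge jointly to *independent* copies of the stated limit.

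**(i) Reduction to the innovations.** In case (b), monotonicity shows that $L$ is slowly varying and that $L(n^{1/2+o(1)})\sim L(\sqrt n)$.

Let $a_n$ equal $\sqrt n$, $\sqrt{nL(\sqrt n)}$ and $n^{1/\tau}$ in the three cases. In each case $n\,\mathbb E\min(X_t^2/a_n^2,X_t/a_n)=O(1)$; in case (b) this uses (F1). Truncation at $X_t\le a_n$ shows that $v$ and $n(\Sigma_n-R_0)$ are $O_{\mathbb P}(a_n)$. Lemma 5.4(a) then gives $\hat\theta_n-\theta_0=O_{\mathbb P}(a_n/n)$. By (5.9),

$$
n\hat{\mathbf r}=\sum_{t\le n}S_t\mathbb S_{t-1}+O_{\mathbb P}(a_n).\tag{5.11}
$$

In case (a), the expansion (5.10), taken at $\theta_0$, gives more precisely $n\hat{\mathbf r}=\sum_{t\le n}V_t+o_{\mathbb P}(\sqrt n)$.

**(ii) Limit in case (a).** We first show that

$$
\mathbb E[V_t\mid\eta_s]=0\quad\text{for every }s.\tag{5.12}
$$

For $s\ne t$, this holds because $V_t$ is a martingale difference depending on innovations up to time $t$. For $s=t$, fix a symmetric matrix $M$, and let $\mu$ be the derivative of $\Psi(\theta_0,R_0+xM)$ at $x=0$. By (5.6), $\sum_a\mu_a\Omega_{a,t}=R_0^{-1}MR_0^{-1}$. Therefore

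$$
(J\mu)_a=\mathbb E\operatorname{tr}(\Omega_{a,t}M),\qquad C\mu=-\mathbb E[\mathbb S_{t-1}]\operatorname{tr}(R_0^{-1}M)=0 .
$$

Thus $CJ^{-1}$ annihilates the vector $(\mathbb E\operatorname{tr}(\Omega_{a,t}M))_a$ for every $M$. Together with (5.2), this proves (5.12).

Replace $V_t$ by $V_t^{[k]}=\mathbb E[V_t\mid\eta_t,\dots,\eta_{t-k}]$. Both are martingale differences, so the error in the normalized sum has second moment $\mathbb E\|V_t-V_t^{[k]}\|^2$. This tends to zero as $k\to\infty$.

Drop the first $\ell+k$ terms and condition on the permutations. The summands of the $B+1$ sums have a dependency graph of bounded degree. By (5.12), two summands whose windows share at most one innovation are uncorrelated. For two different permutations, the expected number of pairs of windows sharing at least two innovations is $O(1)$. Hence (F2) and the Cramér–Wold device give independent normal limits. Letting $k\to\infty$ yields the covariance $\mathcal D$.

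**(iii) Invertibility of $\mathcal D$.** Suppose that $\lambda'V_t=0$ a.s., with $\lambda_h\ne0$ for some $h$. Multiply by $S_t$ and take the conditional expectation given the past. Since $\mathbb ES_t^2>0$ by B2, we find that $\lambda'\mathbb S_{t-1}$ is a deterministic affine function of the vectors $\partial_\theta\log\sigma_{i,t}(\theta_0)$.

Freeze all innovations except $\xi_{t-h}=x$. The left side of this identity is $\lambda_hx'R_0^{-1}x$ plus a constant. The right side is continuous in $x$ and real analytic on each open orthant. It is also $O(\log\|x\|)$ at infinity, by (5.3), because $Y_t$ grows at most polynomially in $x$.

For almost every frozen sequence, the identity holds on the support of $\xi_t$. If this support has an interior point, the identity extends analytically to a whole open orthant. Under either part of B2 it therefore holds on an unbounded set, which contradicts the two growth rates.

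**(iv) Limit in case (b).** Put $\gamma_n=\sqrt nL(\sqrt n)$, so that $a_n=o(\gamma_n)$. By (5.11), it suffices to study the sums of $S_iS_j$ over the $m(B+1)$ families of edges

$$
\big\{\{\pi_b(t),\pi_b(t-h)\}:\ \ell+h<t\le n\big\}.
$$

The expected number of edges belonging to two families is $O(1)$, and we discard them. Given the permutations, each remaining edge meets boundedly many others, and the products have the corresponding dependency graph.

Let $P=S_1S_2$. It is known that $P$ belongs to the domain of attraction of the normal law (Maller, 1981). We need the more precise relation

$$
L_P(x)\sim c_\beta L(x)^2.\tag{5.13}
$$

The region $|S_1|<1$ contributes $\mathbb E[S_1^2L(x/|S_1|);\,0<|S_1|<1]=O(L(x))$, by Potter's bound for slowly varying functions. The same holds for $|S_2|<1$. Next, the measures

$$
L(x)^{-1}\,\mathbb E\big[S_1^2;\ 1\le|S_1|\le x,\ \log|S_1|/\log x\in\cdot\,\big]
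$$

converge to the law on $[0,1]$ with distribution function $a^\beta$, which is the point mass at zero when $\beta=0$. For two independent variables with this law, the sum has no atom at $1$ and is at most $1$ with probability $c_\beta$. This proves (5.13).

Thus $L_P$ is slowly varying, and $nL_P(\epsilon\gamma_n)/\gamma_n^2\to c_\beta$ for every $\epsilon>0$. By (F1) and $\mathbb EP=0$, truncating each product at $\gamma_n$ and centring it changes the sums by $o_{\mathbb P}(\gamma_n)$. After division by $\gamma_n$, the resulting array satisfies Lindeberg's condition.

For two adjacent edges, conditioning on the common factor bounds the covariance of the truncated products by $K\,\mathbb E\min(S_t^2,\gamma_n^2)=O(L(\gamma_n))$. These covariances total $O(nL(\gamma_n))=o(\gamma_n^2)$. Now (F2) gives independent $\mathcal N(0,c_\beta)$ limits.

**(v) Limit in case (c).** Use the same edges, with $\gamma_n=(c_0^2n\log n)^{1/\tau}$. Again $a_n=o(\gamma_n)$. Conditioning on the factor that is at most $\sqrt x$ gives

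$$
\mathbb P(P>x)\sim2c_0x^{-\tau}\,\mathbb E[S_1^\tau;\,0<S_1\le\sqrt x]\sim\tau c_0^2x^{-\tau}\log x.
$$

Since $S_t\ge-d$, we also have $\mathbb P(P<-x)=O(x^{-\tau})$. Hence $n\mathbb P(P>x\gamma_n)\to x^{-\tau}$ and $n\mathbb P(P<-x\gamma_n)\to0$ for $x>0$. For adjacent edges,

$$
\mathbb P(|S_0S_1|>\epsilon\gamma_n,\ |S_0S_2|>\epsilon\gamma_n)\le K(\epsilon\gamma_n)^{-\tau}\,\mathbb E\min(|S_1|,|S_2|)^\tau=o(1/n).
$$

By (F3), the normalized products exceeding $\epsilon$ in the different families converge to independent Poisson processes with intensity $\tau x^{-\tau-1}dx$ on $(\epsilon,\infty)$. By Karamata's theorem, the mean of each sum of large products converges to $\int_\epsilon^\infty\tau x^{-\tau}dx$. Since the degree is bounded, the centred sum of the remaining products has variance at most $KnL_P(\epsilon\gamma_n)/\gamma_n^2$, whose limit is $O(\epsilon^{2-\tau})$. Letting $\epsilon\to0$ completes the proof. ∎

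### 5.3. Proof of Theorem 3.2

**(i) Limits of $Q_m$ and sufficiency of (3.3).** Under A7, condition (3.3) holds, and the chi-square limit follows from Theorem 3.1(a) and Lemma 5.4(b). Assume from now on that A7 fails. Then Lemma 5.4(b) gives

$$
Q_m=(1+o_{\mathbb P}(1))\,n\|\hat{\mathbf r}\|^2/k_n^2.\tag{5.14}
$$

In case (b), $k_n/L(\sqrt n)\to1$ by (F1), so $Q_m\xrightarrow{d}c_\beta\chi_m^2$. By monotonicity, (3.3) is exactly the case $\beta=0$, in which $c_\beta=1$. In case (c), $n^{1/\tau}/v=O_{\mathbb P}(1)$ because $v\ge\max_{\mathcal T}X_t$. Hence $Q_m=O_{\mathbb P}(n^{1-2/\tau}\log^{2/\tau}n)=o_{\mathbb P}(1)$.

**(ii) Necessity: removal of the large products.** Suppose that $Q_m\xrightarrow{d}\chi_m^2$. We may compute $Q_m$ from the solution driven by $(\eta_{\pi(t)})$.

Let $y$ be the centred version of $(S_t)_{t\in\mathcal T}$, and put $x=y/\|y\|$. We have

$$
y_t=\operatorname{tr}\{R_0^{-1}(\xi_t\xi_t'-\Sigma_n)\},\qquad\bar S_t=\operatorname{tr}\{\Sigma_n^{-1}(\xi_t\xi_t'-\Sigma_n)\}.
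$$

Thus $\|\bar S-y\|=o_{\mathbb P}(v)$. Also $\|y\|/v\to1$, since $k_n\to\infty$. By (5.8), (5.14) and Lemma 5.3(c),

$$
Q_m=N\sum_{h=1}^m\mathcal A_h(xx')^2+o_{\mathbb P}(1).
$$

Let $\mathcal B=\{i:|x_i|>n^{-1/5}\}$ and $\mu_n=\sum_{\mathcal B}x_i^2$. Let $\check x$ be the centred version of $x\mathbf 1_{\mathcal B}$. We have $|\mathcal B|\le n^{2/5}$ and $\sum_{\mathcal B}|x_i|\le n^{1/5}$. With probability $1-O(n^{-1/5})$, no two indices of $\mathcal B$ are placed within distance $m$ of each other. On this event, $\sqrt N\mathcal A_h(\check x\check x')=O(n^{-1/10})$. We may therefore replace $xx'$ by $g=xx'-\check x\check x'$.

Since $x'\check x=\mu_n$ and $\|\check x\|^2\le\mu_n$,

$$
\|g\|_F^2=1-2\mu_n^2+\|\check x\|^4\le1-\mu_n^2,\qquad|\operatorname{tr}g|\le1.
$$

Lemma 5.3(c) and Fatou's lemma for convergence in law give

$$
m=\mathbb E\chi_m^2\le\liminf_n\ m(1-\mathbb E\mu_n^2).
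$$

Consequently $\mu_n\to0$ in probability.

**(iii) Necessity: the condition on $L$.** We have $\max_ix_i^2\le\mu_n+n^{-2/5}\to0$. Hence $\max_{\mathcal T}S_t^2/\sum_{\mathcal T}S_t^2\to0$ in probability. As $N$ runs through all large integers, (F1) shows that $L$ is slowly varying. Choose $a_n\to\infty$ with $a_n^2\sim nL(a_n)$. Then $a_n=n^{1/2+o(1)}$, $a_n/\sqrt n\to\infty$, and $\|y\|/a_n\to1$ in probability.

With probability tending to one, every $i\notin\mathcal B$ therefore satisfies $|S_i|\le n^{1/3}$. It follows that

$$
1-\mu_n\le a_n^{-2}\sum_{\mathcal T}S_t^2\mathbf 1_{|S_t|\le n^{1/3}}+o_{\mathbb P}(1).
$$

Fatou's lemma yields $\liminf L(n^{1/3})/L(a_n)\ge1$. By monotonicity, $L(x^{3/2})/L(x)\to1$. Applying this twice proves (3.3). ∎

### 5.4. Proof of Theorem 3.3

Consider one permutation $\pi$. Let $\varepsilon^*$ be the sample generated from the permuted residuals. Let $\varepsilon^\circ$ be the stationary solution driven by the permuted true innovations. Denote their statistics by $Q^*$ and $Q^\circ$. The main task is to prove

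$$
\sqrt{Q^*}-\sqrt{Q^\circ}\prec n^{-c}k_n^{-1/2}.\tag{5.15}
$$

We compare in turn the residuals, the paths, the estimators and the statistics. For two families of vectors, $x\approx y$ means that corresponding components differ by positive factors whose logarithms are uniformly $\prec\Delta$. Recall from (5.1) that $\Delta=O_{\mathbb P}(n^{-c})$. Put $\bar p=\max(p,q)$.

**(i) Comparison of the residuals.** Lemma 5.4(a), (5.3) and (5.4) give, on the original sample,

$$
\hat\xi_t\approx z_t,\qquad\tilde u_t(\hat\theta_n)\approx u_t(\theta_n)\qquad(\ell-\bar p<t\le n).\tag{5.16}
$$

Let $\hat\Sigma=N^{-1}\sum_{\mathcal T}\hat\xi_t\hat\xi_t'$, with associated matrix $\hat\Lambda$. Define

$$
\theta_n^*=\Psi(\hat\theta_n,\hat\Sigma),\qquad R_n^*=R(\theta_n^*),\qquad z_t^*=\hat\Lambda^{-1}\hat\xi_t,\qquad S_t^*=z_t^{*\prime}(R_n^*)^{-1}z_t^*-d.
$$

These variables are $\mathcal G_\ell$-measurable and satisfy the centring identities (5.7). By (5.16), $\hat\Sigma-R_n\prec\Delta$. Hence

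$$
\theta_n^*-\theta_n\prec\Delta,\qquad z_t^*\approx z_t,\qquad\max_{\mathcal T}|S_t^*-\bar S_t|/X_t\prec\Delta.\tag{5.17}
$$

**(ii) Comparison of the paths.** Let $\bar u_t$ be $u_t(\theta_n)$ computed on $\varepsilon^\circ$, and let $u_t^*$ be $\tilde u_t(\hat\theta_n)$ computed on $\varepsilon^*$. With absent lags set to zero, put

$$
M_k(\theta,x)=A_k^+\operatorname{diag}((x^+)^\delta)+A_k^-\operatorname{diag}((x^-)^\delta)+B_k .
$$

Write $M_{k,t}=M_k(\theta_n,z_{\pi(t-k)})$ and $M_{k,t}^*=M_k(\hat\theta_n,\hat\xi_{\pi(t-k)})$. For $t\in\mathcal T$,

$$
\bar u_t=\omega_n+\sum_{k\le\bar p}M_{k,t}\bar u_{t-k},\qquad u_t^*=\hat\omega+\sum_{k\le\bar p}M_{k,t}^*u_{t-k}^* .
$$

Let $\epsilon=\Delta\log^Kn$, with $K$ large. With probability tending to one, the following inequalities hold entrywise:

$$
|\hat\omega-\omega_n|\le\epsilon\omega_n,\qquad|M_{k,t}^*-M_{k,t}|\le\epsilon M_{k,t}+Ke^{-c\ell},\qquad|u_s^*-\bar u_s|\le\epsilon\bar u_s\quad(\ell-\bar p<s\le\ell).\tag{5.18}
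$$

For the middle inequality, use (5.16) for components of $z$ whose modulus lies in $[e^{-\ell},n]$. Their logarithms are at most $\ell$ in modulus, so the change of power also has a relative effect $\prec\Delta$. For smaller components, both powers are at most $Ke^{-c\ell}$. Larger components do not occur, with probability tending to one.

Define $\Phi_{t,0}=I_d$ and $\Phi_{t,j}=\sum_{k\le\min(j,\bar p)}M_{k,t}\Phi_{t-k,j-k}$. Induction on $j$ gives $\Phi_{t,j}\bar u_{t-j}\le\bar u_t$.

The matrix $\Phi_{t,j}$ is conjugate, through $\Lambda_n^{\delta_0}$, to the matrix $\Phi_{t,j}^0$ built in the same way from $\theta_0$ and $(\xi_{\pi(t)})$. The vector $\Phi_{t,j}^0\omega_0$ is a fixed linear image of $C_{0,t-1}\cdots C_{0,t-j+1}b_{t-j}$, evaluated on the permuted innovations. For iid matrices with a negative Lyapunov exponent and a moment of some positive order, a sufficiently small moment of the product decays geometrically (see the proof of Lemma 2.3 in Berkes et al., 2003). Since $\Phi_{t,j}^0\ge0$ and $\omega_0>0$, $\mathbb E\|\Phi_{t,j}^0\|^c$ decays geometrically too.

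Together with (P1), this gives $\sum_{t\in\mathcal T}\sum_{j\ge\ell}\|\Phi_{t,j}\|\,\|\bar u_{t-j}\|=o_{\mathbb P}(1)$. Thus, with probability tending to one,

$$
\sum_{j\ge0}\Phi_{t,j}\bar u_{t-j}\le(\ell+1)\bar u_t\quad(t\in\mathcal T),\qquad\max_{1\le t\le n}\|\bar u_t\|\le n^K.\tag{5.19}
$$

For $t\in\mathcal T$, the error $e_t=u_t^*-\bar u_t$ equals $\sum_{j<t-\ell}\Phi_{t,j}f_{t-j}$, where

$$
f_t=\hat\omega-\omega_n+\sum_{k\le\bar p}(M_{k,t}^*-M_{k,t})u_{t-k}^*+\sum_{t-\ell\le k\le\bar p}M_{k,t}e_{t-k}.
$$

Work on the event where (5.18), (5.19) and $4\epsilon(\ell+1)\le1$ hold, with $n$ large. Suppose that $u_s^*\le2\bar u_s$ for $\ell-\bar p<s<t$. Then $|f_s|\le4\epsilon\bar u_s$ for $\ell<s\le t$, because $e^{-c\ell}$ is smaller than every power of $1/n$. It follows that $|e_t|\le4\epsilon(\ell+1)\bar u_t\le\bar u_t$.

By induction, $u_t^*\approx\bar u_t$ on $\mathcal T$. Since $\max_t|\log\bar u_{i,t}|\prec1$, the volatilities are comparable in the same sense. With (5.16), this gives $\varepsilon_t^*\approx\varepsilon_t^\circ$ on $\mathcal T$. The paths coincide for $t\le\ell$. Consequently,

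$$
\varepsilon_{i,t}^*=\varepsilon_{i,t}^\circ e^{s_nw_{i,t}}\quad(1\le t\le n),\qquad|w_{i,t}|\le1,\qquad0\le s_n\prec\Delta.
$$

From now on, functions of $\phi$ are built on the sample $\varepsilon^\circ$, which has the law of the original sample. The bounds of Section 5.1 apply because they are uniform in $w$. Put $\phi^\circ=(\theta_n,0)$ and $\phi^*=(\theta_n^*,s_n)$, so that $\phi^*-\phi^\circ\prec\Delta$.

**(iii) Comparison of the estimators.** Denote the two QMLEs by $\hat\theta^\circ$ and $\hat\theta^*$. By positivity of the recursion, the perturbation changes each $\log\tilde\sigma_{i,t}(\theta)$ by at most $Ks_n$, uniformly on all of $\Theta$. The matrix $R$ is uniformly positive definite and $\log\det\tilde H_t$ is bounded below. Hence

$$
|\tilde{\mathcal L}_n(\theta,s_n)-\tilde{\mathcal L}_n(\theta,0)|\le Ks_n\{\tilde{\mathcal L}_n(\theta,0)+K\}\qquad(\theta\in\Theta).
$$

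It follows that $\tilde{\mathcal L}_n(\hat\theta^*,0)\le\tilde{\mathcal L}_n(\theta_0,0)+o_{\mathbb P}(1)$. By (P3), $\hat\theta^*\to\theta_0$ in probability.

The sequences $\tilde u_t(\phi^*)$ and $\hat\Lambda^{\hat\delta}u_t^*$ solve the same recursion with bounded initial values. Thus $\zeta_t(\phi^*)=z_{\pi(t)}^*$ on $\mathcal T$, up to a relative error $O(\varrho^\ell)$. Write $W_i=R_n-z_iz_i'$ and $W_i^*=R_n^*-z_i^*z_i^{*\prime}$. Up to a term $\prec1$, the difference $G_a(\phi^*)-G_a(\phi^\circ)$ equals

$$
\sum_{\mathcal T}\operatorname{tr}\big[\{\tilde\Omega_{a,t}(\phi^*)-\tilde\Omega_{a,t}(\phi^\circ)\}W_{\pi(t)}\big]+\sum_{\mathcal T}\operatorname{tr}\big[\tilde\Omega_{a,t}(\phi^*)(W^*-W)_{\pi(t)}\big].
$$

The coefficients are $\mathcal G_{t-1}$-measurable. Indeed, although $(s_n,w)$ depends on the whole path, $\tilde\Omega_{a,t}(\phi^*)$ is a function of $\theta_n^*$ and $\varepsilon_1^*,\dots,\varepsilon_{t-1}^*$ only.

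By (5.5), the coefficients of the first sum are uniformly $\prec\Delta$, and those of the second are uniformly $\prec1$. The entries of $W$ and $W^*-W$ are centred vectors with norms $O_{\mathbb P}(v)$ and $\prec\Delta v$, respectively. Truncate the coefficients at $\Delta\log^Kn$ and $\log^Kn$, and apply Lemma 5.3(b). This gives

$$
G(\phi^*)-G(\phi^\circ)\prec\Delta v.\tag{5.20}
$$

In particular, $G(\phi^*)=O_{\mathbb P}(v)$. The identities (5.10) hold for the starred sample with $\theta_n^*$ in place of $\theta_n$, and give $\hat\theta^*-\theta_n^*=O_{\mathbb P}(\Delta)$. The four points $\phi^\circ$, $\phi^*$, $(\hat\theta^\circ,0)$ and $(\hat\theta^*,s_n)$ are therefore at mutual distances $\prec\Delta$. By (5.9) and Lemma 5.4(c),

$$
\bar J^*-\bar J^\circ\prec\Delta,\qquad\bar C^*-\bar C^\circ\prec\Delta,\qquad\hat{\mathcal D}^*-\hat{\mathcal D}^\circ\prec\Delta k_n^2.\tag{5.21}
$$

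**(iv) Comparison of the statistics.** Up to a term $\prec1$,

$$
n\tilde r_h(\phi^*)-n\tilde r_h(\phi^\circ)=\mathcal A_h\big((S^*-\bar S)S^{*\prime}\big)+\mathcal A_h\big(\bar S(S^*-\bar S)'\big).
$$

All these vectors are centred. By (5.17) and Lemma 5.3(d), the right side is $\prec\Delta n^{1-c}=vn^{-c}$. Subtracting the two versions of (5.10), and using (5.20) and (5.21), we obtain

$$
n(\hat{\mathbf r}^*-\hat{\mathbf r}^\circ)\prec vn^{-c}.
$$

By Lemma 5.4(b) and Theorem 3.1(a), $\hat{\mathcal D}^\circ/k_n^2$ converges in probability to a positive definite matrix, whether or not A7 holds. Also $n\hat{\mathbf r}^\circ=O_{\mathbb P}(n^{1-c})$ by (5.8). Hence

$$
\sqrt{Q^*}-\sqrt{Q^\circ}\prec\frac{vn^{-c}+\Delta n^{1-c}}{\sqrt n\,k_n}=2n^{-c}k_n^{-1/2},
$$

which is (5.15).

**(v) Conclusion.** Let $Q^{\circ b}$ be the statistic of the solution driven by $(\eta_{\pi_b(t)})$, so that $Q^{\circ0}=Q_m$. Condition on the innovations outside $\mathcal T$ and on the unordered collection of those inside. The $B+1$ orderings are then independent and uniform, and $k_n$ is fixed.

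By Lemma 5.4(b), $\hat\kappa/k_n$ converges in probability to a constant $\kappa_0>0$. Put

$$
\varsigma_n=\frac1{\sqrt{\kappa_0k_n}\,\log n},\qquad T_b^\circ=\sqrt{Q^{\circ b}}+\varsigma_nU_b.
$$

The $T_b^\circ$ are exchangeable and a.s. distinct, so the rank of $T_0^\circ$ is uniform. Conditioning on everything except $U_b$ gives

$$
\mathbb P(|T_b^\circ-T_0^\circ|\le\epsilon\varsigma_n)\le2\epsilon\qquad(b\ge1,\ \epsilon>0).
$$

By (5.15), $T_b-T_b^\circ=o_{\mathbb P}(\varsigma_n)$ for every $b$. The ranks of $T_0$ and $T_0^\circ$ therefore agree with probability tending to one. This proves (a).

In cases (a) and (b) of Theorem 3.1, Section 5.2, Lemma 5.4(b) and (5.15) show that the $Q^{(b)}$ converge jointly to independent copies of $\chi_m^2$ and $c_\beta\chi_m^2$, respectively. This includes statement (c) of the present theorem. In case (c) of Theorem 3.1, we have $v=o_{\mathbb P}(\gamma_n)$. By (5.14) and (5.15), the variables $\sqrt n\,k_n\gamma_n^{-1}\sqrt{Q^{(b)}}$ converge jointly to the norms of iid stable vectors. In all three cases the limits are iid with a continuous law, so the rank of $Q^{(0)}$ is asymptotically uniform. This proves (b). ∎
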